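\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Limits of Screening Rules on 0/1 Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raj et al.\ (2016) derive screening rules in two steps: the duality gap confines the optimal gradient to a ball, and a test on this ball discards variables. We determine how far the second step can be improved, in the worst case, on polytopes that are accessed by linear minimization and whose vertices are 0/1 vectors in $\R^d$ with at most $k\ge2$ ones. The \emph{loss} of a rule is the factor by which the gap must be smaller than the exact test on the ball requires. We find a sharp threshold at loss $k$. A new rule attains loss $(1+\epsilon)k$ with $O(1/\epsilon)$ oracle calls. For $\alpha<1$ and $d\ge2k^2$, any safe rule that sees one gradient and has loss $\alpha k$ needs $\frac13(d/2k)^{(1-\sqrt\alpha)(k-1)}$ calls. For fixed $k\ge2/\alpha$ this exponent is tight up to an additive $O(1/\sqrt\alpha)$. Loss $\alpha k$ is also NP-hard to attain on an explicit family with a polynomial-time oracle. For deterministic methods that evaluate many gradients, a loss of order $k$ persists.
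\end{abstract}

\section{Introduction}

A screening rule certifies, before an optimization problem is solved, that a variable vanishes in every solution. In the framework of \citet{raj}, one first encloses the optimal gradient in a ball and then looks for variables that are inactive throughout the ball. For the Lasso the second step has a closed form and loses nothing, so much later work has concentrated on finding smaller balls.

One rule of \citet[Theorem 7]{raj} reaches much further than the Lasso. It is stated for the simplex and therefore applies, in barycentric coordinates, to every polytope. The authors try this on the $L_1$-ball and find that testing the vertices beats their own $L_1$ rule. The same idea is attractive for polytopes of paths, matchings or labelings, which are standard domains for Frank--Wolfe methods. Here, however, the vertices are too many to list, and the second step is no longer exact. We ask how close to exact an efficient rule can be.

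We consider smooth convex objectives on 0/1 polytopes in $\R^d$ whose vertices have at most $k\ge2$ ones. A rule has \emph{loss} $\Gamma$ if it discards every coordinate that the exact test would discard with a $\Gamma$ times larger gap. We obtain the following results. All lower bounds are worst-case over the polytope.
\begin{enumerate}
\item Replacing the current iterate in the simplex rule by a suitable anchor point gives loss $(1+\epsilon)k$. The anchor costs $O(1/\epsilon)$ linear minimizations and serves all coordinates. Each coordinate then costs one more (Theorem~\ref{thm:anchor}).
\item For rules that see one gradient, no loss below $k$ is possible with a number of oracle calls independent of $d$. For fixed $k$ and $0\le j\le k-2$, the best loss with $O(d^j)$ calls is $1+(k-1-j)^2/(k-1)$, up to an additive $1$ (Theorems~\ref{thm:hierarchy} and~\ref{thm:oracle}).
\item An explicit description of the polytope does not remove the threshold. Loss $(1-\epsilon)k$ is NP-hard to attain on a family for which linear minimization takes polynomial time (Theorem~\ref{thm:np}).
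\item Further gradients do not remove it either. Take an $L$-smooth objective, $T$ gradients, and a start within distance $R$ of a solution. With unlimited linear minimization one can screen at margins of order $LR/T$. With polynomially many calls one can screen at $\sqrt k\,LR/T$, and deterministic methods cannot improve this order in general with fewer than $k^{(k-1)/2}$ calls (Theorem~\ref{thm:many}).
\end{enumerate}

\paragraph{Related Work.}
Safe screening for sparse regression goes back to \citet{ghaoui}. Gap-based balls were developed by \citet{ndiaye17} and tightened by \citet{tran}, and \citet{ndiaye20} bound the time until they identify the support. Our rules accept any such ball as input.

The closest work is that of \citet{raj} and \citet{sun}. In our terms, the simplex rule of the former has loss $2kL/\mu$ for $\mu$-strongly convex objectives, up to a lower-order term (Section~\ref{sec:example}). \citet{sun} remove the need for strong convexity. They measure smoothness in the gauge of the polytope, and their threshold gives loss $4k$ when only the Euclidean constant $L$ is known. They also point out the cost of checking a large set of atoms. Neither paper gives a lower bound. Rules for particular combinatorial structures are due to \citet{zhang} for submodular minimization and to \citet{su} for unbalanced transport.

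The exact test asks for the smallest change of costs that brings a given element into an optimal solution. This is a partial inverse optimization problem, and versions of it are known to be NP-hard \citep{yang,lai}. \citet{friedlander} studies the related stability radius of 0/1 programs under random costs. We are not aware of an earlier sharp approximation threshold or oracle trade-off for the Euclidean problem.

Several of our tools are borrowed. Squared distances to 0/1 vectors can be handled by a linear oracle, as in \citet{garber}. Our NP-hardness proof uses a many-prover agreement test in the spirit of \citet{feige}. Theorem~\ref{thm:many} builds on the resisting oracle and chain quadratic of \citet{ny} and \citet{nesterov}.

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:gap} defines the exact test and the loss. Section~\ref{sec:rules} gives the new rules and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:example} compares the rules on an example. Proofs are in the appendix.

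\section{Setup and Oracle Structure}\label{sec:setup}

Let $V\subseteq\{0,1\}^d$ be a nonempty set of vectors with at most $k\ge2$ ones each. We call $P=\conv V$ a \emph{$k$-sparse 0/1 polytope}. All norms are Euclidean, so $P$ has diameter at most $\sqrt{2k}$. If $A$ is the matrix with columns $V$ and $\triangle$ is the unit simplex, our problem is
\begin{equation}\label{eq:problem}
\min_{x\in\triangle}f(Ax)=\min_{y\in P}f(y).
\end{equation}
Here $f:\R^d\to\R$ is $L$-smooth and $\mu$-strongly convex, where $\mu=0$ is allowed. A minimizer $y^\star$ is characterized by
\begin{equation}\label{eq:opt}
y^\star\in\arg\min_{z\in P}\ z^\top w^\star,\qquad w^\star:=\nabla f(y^\star).
\end{equation}
Write $V_i=\{a\in V:a_i=1\}$. To \emph{discard} coordinate $i$ is to assert that $y_i^\star=0$ for all minimizers. This removes all columns in $V_i$ from \eqref{eq:problem}.

\paragraph{The Oracle.}
Given a cost vector $c\in\R^d$, the oracle returns a vertex $a\in V$ that is \emph{optimal for $c$}, meaning that it minimizes $c^\top a$. Ties are broken lexicographically. One call also minimizes over the vertices with prescribed zeros and ones, or shows that there are none: add $M>\norm c_1$ to the costs of the prescribed zeros and subtract $M$ from those of the prescribed ones.

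\paragraph{Screening Rules.}
A \emph{rule} receives the oracle, the parameters $d,k,L,\mu$, an index $i$, a point $y\in P$, the value $f(y)$ and the gradient $w=\nabla f(y)$. It either discards or keeps $i$. It is \emph{safe} if it never discards wrongly, for any objective consistent with this input. Oracle calls are counted for one index $i$, in the worst case.

\section{Duality Gap and the Exact Test}\label{sec:gap}

One oracle call yields the Wolfe gap $G=\max_{a\in V}w^\top(y-a)$. We assume $G>0$, since otherwise $y$ is optimal. The first step of screening is the following Euclidean form of \citet[Lemma 1]{sun}. Proofs for this section are in Appendix~\ref{app:gap}.

\begin{lemma}\label{lem:ball}
We have $\norm{w-w^\star}\le\sqrt{LG}$. In particular, $w^\star$ is the same for all minimizers.
\end{lemma}

For the second step, define the \emph{margin} and the \emph{excess cost} of coordinate $i$ by
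\begin{align*}
\rho_i(w)&=\min\{\norm u:\ \text{some }a\in V_i\text{ is optimal for }w+u\},\\
\Delta_i(w)&=\min_{a\in V_i}w^\top a-\min_{a\in V}w^\top a .
\end{align*}
Both are $+\infty$ if $V_i$ is empty. If $\norm{w-w^\star}\le r$, then \eqref{eq:opt} gives the \emph{exact test}
\begin{equation}\label{eq:exact}
\rho_i(w)>r\ \Rightarrow\ y_i^\star=0 .
\end{equation}
Nothing more follows from the ball alone. If $\rho_i(w)\le r$, some linear objective with gradient in the ball has a minimizer in $V_i$.

We say that a rule has \emph{loss $\Gamma$} if it discards $i$ whenever
\[
\rho_i(w)^2>\Gamma\,LG .
\]
Thus the exact test has loss $1$. A randomized rule must meet the safety and loss requirements with probability at least $2/3$ on each input.

Unlike the margin, the excess cost can be computed with two oracle calls. The two are related as follows.

\begin{lemma}\label{lem:margin}
If $V_i\ne\emptyset$, then $\rho_i(w)\le\norm{u-\Delta_i(w+u)\,e_i}$ for every $u\in\R^d$.
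\end{lemma}

\section{Screening Rules for 0/1 Polytopes}\label{sec:rules}

Suppose $\norm{w-w^\star}\le r$. A vertex $a$ is not optimal for $w^\star$ if some \emph{anchor} $z\in P$ satisfies
\begin{equation}\label{eq:dominate}
w^\top(a-z)>r\norm{a-z}.
\end{equation}
The simplex rule of \citet{raj} is the case $z=y$ and $r=L\sqrt{G/\mu}$. We improve it by choosing the anchors. Proofs are in Appendix~\ref{app:rules}.

\subsection{A Single Anchor}

Our anchor is an approximate projection of $-\sqrt k\,w/r$ onto $P$.

\begin{theorem}\label{thm:anchor}
Let $P$ be a $k$-sparse 0/1 polytope with $k\ge2$. Suppose $\norm{w-w^\star}\le r$ with $r>0$, and put $t=r/\sqrt k$. For every $z\in P$ and every $i$,
\begin{equation}\label{eq:rule}
\min_{a\in V_i}\,(w+tz)^\top(a-z)+\tfrac t2\norm z^2>tk\quad\Rightarrow\quad y_i^\star=0 .
\end{equation}
For $\epsilon\in(0,1]$, one can compute with $O(1/\epsilon)$ oracle calls a single $z$ for which \eqref{eq:rule} discards every $i$ with $\rho_i(w)>(1+\epsilon)\sqrt k\,r$. With $r=\sqrt{LG}$, this is a safe rule with loss $(1+\epsilon)^2k$.
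\end{theorem}

The minimum in \eqref{eq:rule} is one oracle call, so the vertices are never listed.

\subsection{Many Anchors}

More oracle calls buy a smaller loss. We fix $j$ further coordinates to one in all possible ways, and find anchors for a few representative vertices of each resulting face. Put
\[
\Gamma_j=1+\frac{(k-1-j)^2}{k-1},\qquad j=0,\dots,k-1 .
\]
These numbers decrease from $\Gamma_0=k$ to $\Gamma_{k-1}=1$.

\begin{theorem}\label{thm:hierarchy}
For $k\ge2$ and $0\le j\le k-1$, there is a deterministic safe rule for $k$-sparse 0/1 polytopes with loss $\Gamma_j+1$ that makes at most $c_kd^{\,j}$ oracle calls. The constant $c_k$ depends only on $k$.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

Our lower bounds hold for all rules in the sense of Section~\ref{sec:setup}, whether or not they use a ball. In particular, they hold for every test that takes a safe ball as its input. Proofs are in Appendix~\ref{app:lower}.

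\subsection{Word Polytopes}\label{sec:words}

All bounds use one construction. Fix a finite alphabet $\Sigma$ and a length $m\ge1$. The coordinates are the pairs in $[m]\times\Sigma$ and two further indices, $0$ and $i$. A word $b\in\Sigma^m$ is encoded as $\chi(b)=\sum_le_{(l,b_l)}$, and its \emph{tagged} copy is $a_b=\chi(b)+e_i$. For $C_0,C_1\subseteq\Sigma^m$, the polytope
\[
P(C_0,C_1)=\conv\big(\{0,e_0\}\cup\{\chi(b):b\in C_0\}\cup\{a_b:b\in C_1\}\big)
\]
is $(m+1)$-sparse. For an integer $0\le j<m$ set
\[
\lambda=1-j/m,\qquad \gamma=1+\lambda^2m,\qquad u_b=-\lambda\chi(b)-e_i .
\]
Then $\norm{u_b}^2=\gamma$, and $\gamma=\Gamma_j$ when $k=m+1$. Let $\bar w\ge0$ be the vector with $\bar w_0=0$, $\bar w_i=\gamma$, and all other entries equal to $\lambda j/m$. Call $b\in C_1$ \emph{isolated} if it agrees with each word of $C_0$ in at most $j$ positions.

\begin{lemma}\label{lem:words}
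(a) If $C_1\subseteq C_0$, then $\rho_i(w)\ge w_i$ for every $w$.
(b) If $b\in C_1$ is isolated, then both $0$ and $a_b$ are optimal for $\bar w+u_b$.
\end{lemma}

A single isolated word thus lowers $\rho_i(\bar w)$ from at least $\gamma$ to at most $\sqrt\gamma$. The next lemma shows that an actual objective produces the perturbation $u_b$, with $LG$ close to $\gamma$.

\begin{lemma}\label{lem:quadratic}
Let $U\ge\sqrt\gamma$ and $0<\eta\le1/2$, and consider the data
\begin{equation}\label{eq:data}
G=\eta U,\quad y=e_0,\quad f(y)=0,\quad w=\bar w+Ge_0,\quad \mu=\eta^2G,\quad L=(1+3\eta^2)U^2/G .
\end{equation}
The Wolfe gap is $G$, and $L/\mu=(1+3\eta^2)/\eta^4$. If $C_1$ contains an isolated word, then some quadratic objective consistent with \eqref{eq:data} has $y_i^\star>0$ at its unique minimizer over $P(C_0,C_1)$.
\end{lemma}

\subsection{Polytopes Given by an Oracle}

Take $C_0=C_1$ to be an error-correcting code. Deleting any one word from $C_0$ makes it isolated, so a rule must see a constant fraction of the words before it can discard $i$.

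\begin{theorem}\label{thm:oracle}
Let $k\ge2$, $d\ge2k^2$, $0\le j\le k-2$ and $\Gamma<\Gamma_j$. Every safe rule, possibly randomized, that has loss $\Gamma$ on all $k$-sparse 0/1 polytopes in $\R^d$ makes at least
\[
\tfrac13\Big(\frac d{2k}\Big)^{j+1}
\]
oracle calls. This holds even for quadratic objectives, with $L/\mu$ depending only on $\Gamma/\Gamma_j$. If $\Gamma\le\Gamma_j/2$, then $L/\mu=28$ suffices.
\end{theorem}

The case $j=0$ shows that the constant $k$ in Theorem~\ref{thm:anchor} is optimal among rules whose number of calls does not grow with $d$. Combining all $j$ with Theorem~\ref{thm:hierarchy} gives the price of going below $k$.

\begin{corollary}\label{cor:tradeoff}
Let $0<\alpha<1$, $k\ge2$ and $d\ge2k^2$. A safe rule with loss $\alpha k$ on all $k$-sparse 0/1 polytopes needs at least $\frac13(d/2k)^{(1-\sqrt\alpha)(k-1)}$ oracle calls. If $\alpha k\ge2$, then $c_k\,d^{\,(1-\sqrt\alpha)k+2/\sqrt\alpha}$ calls suffice.
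\end{corollary}

\subsection{Explicitly Given Polytopes}

The threshold remains when the rule may read a description of the polytope.

\begin{theorem}\label{thm:np}
For every $\epsilon\in(0,1)$ there is a family of finitely described $k$-sparse 0/1 polytopes, with $k$ part of the input, that has two properties.
\begin{enumerate}
\item[(a)] Linear minimization takes polynomial time, given the description.
\item[(b)] Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time rule is safe with loss $(1-\epsilon)k$ on the family, even if it is given the description.
\end{enumerate}
Part (b) holds for quadratic objectives, with $L/\mu$ depending only on $\epsilon$.
\end{theorem}

\subsection{Methods with Many Gradients}

One might hope to avoid the loss by designing the solver together with the rule. A \emph{screening method} receives the oracle, the parameters $d,k,L,R$, an index $i$ and a start $y^{(0)}\in P$. It may evaluate $f$ and $\nabla f$ at $T$ adaptively chosen points of $\R^d$. It is promised that $f$ is convex and $L$-smooth and has a minimizer over $P$ within distance $R$ of $y^{(0)}$. It is safe if it never discards wrongly under this promise. Write $\rho_i^\star=\rho_i(w^\star)$ for the margin at the solution.

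\begin{theorem}\label{thm:many}
Let $k\ge3$, $T\ge2$ and $L>0$. Consider deterministic safe methods for $k$-sparse 0/1 polytopes that use at most $T$ evaluations.
\begin{enumerate}
\item[(a)] With unlimited oracle calls, some method discards $i$ whenever $\rho_i^\star>4LR/T$.
\item[(b)] With $O(T+kT^2/R^2)$ oracle calls, some method discards $i$ whenever $\rho_i^\star>15\sqrt k\,LR/T$.
\item[(c)] For $R=1/(4T+2)$ and some $d=O(k^2+T)$, every method with fewer than $k^{(k-1)/2}$ oracle calls keeps $i$ on an instance with
\[
\rho_i^\star\ge\frac{\sqrt k\,LR}{80\,(T+1)} .
\]
\end{enumerate}
\end{theorem}

For the value of $R$ in (c), the method in (b) makes $O(kT^4)$ calls. The two bounds therefore match up to a constant when $k$ is large and $T$ is polynomial in $k$.

\section{Illustrative Example}\label{sec:example}

For $a\in V_i$, Lemma~\ref{lem:margin} with $u=0$ gives $w^\top(a-y)\ge\Delta_i(w)-G\ge\rho_i(w)-G$. Hence the simplex rule of \citet{raj} removes all of $V_i$ once $\rho_i(w)>G+\sqrt{2kL/\mu}\,\sqrt{LG}$.

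Three vertices show that the factor $2kL/\mu$ is attained. Let $s$ and $a$ have disjoint supports of size $k$, with $a_i=1$, and let $V=\{s,a,a-e_i\}$. Take $w=e_i$ and $y=(1-G)s+Ga$, where $0<G<1$. The Wolfe gap is $G$, and $\rho_i(w)=\Delta_i(w)=1$. Substituting into each rule gives the following conditions for discarding $i$.
\begin{center}
\begin{tabular}{ll}
\hline
Rule & Discards if\\ \hline
\citet{raj}, simplex rule & $LG<\mu/(2kL)$\\
\citet{sun}, with gauge constant $kL$ & $LG<1/(4k)$\\
Theorem~\ref{thm:anchor}, worst-case guarantee & $LG<1/((1+\epsilon)^2k)$\\
Exact test \eqref{eq:exact} & $LG<1$\\ \hline
\end{tabular}
\end{center}

\section{Discussion}

On general $k$-sparse 0/1 polytopes, the worst-case guarantee of the simplex rule can be improved by a factor approaching $2L/\mu$ in the gap. The factor $L/\mu$ comes from the known smaller ball, and the factor $2$ from the new anchor. As $k$ grows, no polynomial-time rule using one gradient gains a further constant factor, unless $\mathrm P=\mathrm{NP}$.

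Theorem~\ref{thm:many} also separates screening from optimization. For minimizing $f$, polynomially many linear minimizations can replace projections at a constant-factor cost in gradients \citep{lan}. For deterministic screening, the cost can be a factor of order $\sqrt k$.

The results leave room in three places. Particular polytopes can be much easier; on the cube, for example, the exact test has a closed form. The lower bounds do not cover rules that exploit a formula for $f$ beyond building a ball. Finally, we have not closed the additive gap of $1$ between Theorems~\ref{thm:hierarchy} and~\ref{thm:oracle} for $j\ge1$, nor extended Theorem~\ref{thm:many}(c) to randomized methods.

\appendix

\section{Duality Gap and the Exact Test (Section~\ref{sec:gap})}\label{app:gap}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Cocoercivity of $\nabla f$ and \eqref{eq:opt} give
\[
\tfrac1L\norm{w-w^\star}^2\le(w-w^\star)^\top(y-y^\star)\le w^\top(y-y^\star)\le G .
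\]
This also holds when $y$ is a second minimizer, in which case $G=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Lower the $i$-th entry of $w+u$ by $\Delta_i(w+u)$. The costs of vertices outside $V_i$ do not change, and the cheapest vertex of $V_i$ now costs $\min_{a\in V}(w+u)^\top a$. That vertex is therefore optimal.
\end{proof}

\section{Screening Rules (Section~\ref{sec:rules})}\label{app:rules}

By \citet[Theorem 2]{jaggi}, for a convex $t$-smooth function on a compact convex set of diameter $D$, one of the first $K\ge2$ Frank--Wolfe iterates has Wolfe gap at most $27tD^2/(4(K+2))$. Since $D^2\le2k$, we obtain:
\begin{equation}\label{eq:fw}
\text{on $P$ or a face of $P$, some iterate among the first $K$ has gap at most }14tk/K.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:anchor}]
\emph{Safety.} For $a\in V$, the AM--GM inequality and $\norm a^2\le k$ give
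\[
r\norm{a-z}\le\tfrac t2\big(k+\norm{a-z}^2\big)\le tk-tz^\top(a-z)-\tfrac t2\norm z^2 .
\]
So the premise of \eqref{eq:rule} implies \eqref{eq:dominate} for all $a\in V_i$. No such $a$ is optimal for $w^\star$, and $y_i^\star=0$ by \eqref{eq:opt}.

\emph{The anchor.} Run Frank--Wolfe on $z\mapsto w^\top z+\frac t2\norm z^2$ over $P$, starting from a vertex optimal for $w$. By \eqref{eq:fw}, within $\lceil14/\epsilon\rceil$ steps we find $z$ with
\[
g:=\max_{a\in V}\,(w+tz)^\top(z-a)\le\epsilon tk .
\]

\emph{The loss.} Suppose $\rho:=\rho_i(w)>(1+\epsilon)\sqrt k\,r=(1+\epsilon)tk$. We may assume $V_i\neq\emptyset$. Every oracle call above used a cost $w+u$ with $\norm u\le t\sqrt k=r<\rho$. None of them returned a vertex of $V_i$, so $z_i=0$.

Put $\Delta=\Delta_i(w+tz)\ge0$. Since $z_i=0$, Lemma~\ref{lem:margin} with $u=tz$ gives $\rho^2\le t^2\norm z^2+\Delta^2$. As $\rho\ge tk\ge2t$, it follows that
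\[
\rho-\Delta\le\frac{t^2\norm z^2}{\rho+\Delta}\le\tfrac t2\norm z^2 .
\]
The left-hand side of the premise of \eqref{eq:rule} equals $\Delta-g+\frac t2\norm z^2$, which is at least $\rho-\epsilon tk>tk$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}]
Put $m=k-1$, $\beta=(m-j)/\sqrt m$ and $r=\sqrt{LG}$. We use only that $\norm{w-w^\star}\le r$. Let $\kappa$ be the spectral norm of $\left(\begin{smallmatrix}1&\beta\\0&1\end{smallmatrix}\right)$. This matrix is invertible and has squared Frobenius norm $2+\beta^2=\Gamma_j+1$, so $\kappa^2<\Gamma_j+1$. Choose $\eta\in(0,1]$, depending only on $k$ and $j$, with
\[
(1+\eta)^2(\kappa+m\eta)^2\le\Gamma_j+1 ,
\]
and set $t=(\kappa+m\eta)r$.

\emph{The rule.} If $V=V_i$, keep $i$; in this case $\rho_i(w)=0$. Otherwise let $F=\conv(V\setminus V_i)$.

For every $S\subseteq[d]\setminus\{i\}$ with $|S|\le j$, grow a search tree whose nodes are sets $B$ of forbidden coordinates, with root $\emptyset$. At node $B$, find a vertex $b$ minimizing $w^\top b$ among those with ones on $S\cup\{i\}$ and zeros on $B$. If there is one, record it. If moreover $|B|<\eta^{-2}$, create the children $B\cup\{l\}$ for $l\in\supp b\setminus(S\cup\{i\})$.

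For every recorded $b$, run Frank--Wolfe on $z\mapsto w^\top z+t\norm{z-b}$ over $F$. This function is convex, and it is $t$-smooth on $F$ because $\norm{z-b}\ge1$ there. By \eqref{eq:fw}, $\lceil14k/\eta\rceil$ steps give a point $z_b\in F$ with gap at most $\eta t$. Discard $i$ if
\begin{equation}\label{eq:rep}
w^\top(b-z_b)>t\norm{b-z_b}\qquad\text{for all recorded }b .
\end{equation}
There are at most $(d+1)^j$ sets $S$, and the number of calls per set is bounded in terms of $k$.

\emph{The loss.} Suppose $\rho:=\rho_i(w)>\sqrt{\Gamma_j+1}\;r\ge(1+\eta)t$. The gradient at $z_b$ is $w+u$ with $u=t(z_b-b)/\norm{z_b-b}$. Since $\norm u=t<\rho$, the minimum of this cost over $P$ is attained in $F$. The gap bound and Lemma~\ref{lem:margin} give
\[
w^\top(b-z_b)-t\norm{b-z_b}=(w+u)^\top(b-z_b)\ge\Delta_i(w+u)-\eta t\ge\rho-t-\eta t>0 .
\]
So the rule discards $i$.

\emph{Safety.} Suppose some $a\in V_i$ is optimal for $w+u$, where $\norm u\le r$. We show that \eqref{eq:rep} fails. Let $u'$ be $u$ with its $i$-th entry set to zero. Let $S$ consist of the $j$ indices in $\supp a\setminus\{i\}$ with the largest $|u_l|$, or of all of them if there are fewer. Let
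\[
H=\{l\notin\supp a:|u_l|>\eta r\},\qquad\text{so that }|H|<\eta^{-2}.
\]
Descend the tree of $S$ from its root. At a node $B\subseteq H$ the vertex $a$ is feasible, so a vertex $b$ with $w^\top b\le w^\top a$ is recorded. If $\supp b$ contains some $l\in H$, move to the child $B\cup\{l\}$. This process ends at a recorded $b$ with
\[
S\cup\{i\}\subseteq\supp b,\qquad \supp b\cap H=\emptyset,\qquad w^\top b\le w^\top a .
\]
Pad the numbers $|u_l|$, $l\in\supp a\setminus\{i\}$, with zeros to a list of length $m$. Their sum is at most $\sqrt m\norm{u'}$, so the smallest $m-j$ of them sum to at most $\beta\norm{u'}$. This bounds the sum of $|u_l|$ over $\supp a\setminus\supp b$. The sum over $\supp b\setminus\supp a$ is at most $m\eta r$. Hence
\[
(w+u)^\top(b-a)\le\sigma:=\beta\norm{u'}+m\eta r .
\]
Put $\tilde u=u-\sigma e_i$. By the definition of $\kappa$,
\[
\norm{\tilde u}\le\sqrt{(|u_i|+\beta\norm{u'})^2+\norm{u'}^2}+m\eta r\le t .
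\]
Since $(b-z_b)_i=1$ and $a$ is optimal for $w+u$,
\[
w^\top(b-z_b)-t\norm{b-z_b}\le(w+\tilde u)^\top(b-z_b)\le(w+u)^\top(a-z_b)\le0 .
\]
Thus \eqref{eq:rep} implies $\rho_i(w)>r$, and \eqref{eq:exact} applies.
\end{proof}

\section{Lower Bounds (Section~\ref{sec:lower})}\label{app:lower}

\subsection{Word Polytopes}

\begin{proof}[Proof of Lemma~\ref{lem:words}]
(a) If $a_b$ is optimal for $w+u$, comparing it with the vertex $\chi(b)$ gives $w_i+u_i\le0$.

(b) Under the cost $\bar w+u_b$, the vertices $0$ and $e_0$ cost zero. Let a word $c$ agree with $b$ in $p$ positions. Then $\chi(c)$ costs $\lambda(j-p)$, which is nonnegative for $c\in C_0$. The tagged copy $a_c$ costs $\lambda(j-p)+\gamma-1=\lambda(m-p)\ge0$, with equality for $c=b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quadratic}]
Since $w\ge0$ and $0$ is a vertex, the Wolfe gap is $w^\top e_0=G$. The value of $L/\mu$ follows by substitution.

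Let $b$ be isolated. For small $\theta\ge0$, define the rank-one secant matrix $H$ by
\[
p=\theta a_b-e_0,\qquad h=u_b-Ge_0-\mu p,\qquad H=\mu I+\frac{hh^\top}{h^\top p}.
\]
At $\theta=0$ we have $h=u_b-(G-\mu)e_0$ and $h^\top p=G-\mu>0$. The largest eigenvalue of $H$ is then
\[
G+\frac{\gamma}{G-\mu}\le\frac{U^2}G\Big(\eta^2+\frac1{1-\eta^2}\Big)\le\frac{U^2}G\Big(1+\frac73\eta^2\Big)<L .
\]
By continuity we can fix $\theta\in(0,1)$ with $h^\top p>0$ and $\mu I\preceq H\preceq LI$. The objective
\[
f(z)=w^\top(z-e_0)+\tfrac12(z-e_0)^\top H(z-e_0)
\]
is consistent with \eqref{eq:data}. Since $Hp=u_b-Ge_0$, we have $\nabla f(\theta a_b)=\bar w+u_b$. By Lemma~\ref{lem:words}(b), the point $\theta a_b$ satisfies \eqref{eq:opt}. It is the unique minimizer by strong convexity, and its $i$-th coordinate is $\theta>0$.
\end{proof}

\subsection{Polytopes Given by an Oracle}

For a prime $q\ge m$ and $0\le j<m$, the Reed--Solomon code $C\subseteq\mathbb F_q^m$ consists of the values of all polynomials of degree at most $j$ at $m$ fixed distinct points. It has $q^{j+1}$ words, and two distinct words agree in at most $j$ positions. Hence $b$ is isolated in $P(C\setminus\{b\},C)$ for each $b\in C$.

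\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $m=k-1$. By Bertrand's postulate there is a prime $q$ with $d/(2k)<q\le d/k$. Then $q>m$ and $mq+2\le d$. Take the Reed--Solomon code $C$, and pad the word polytopes with zero coordinates to dimension $d$.

Choose $\eta\in(0,1/2]$ with $(1+3\eta^2)\Gamma<\Gamma_j=\gamma$. If $\Gamma\le\Gamma_j/2$, take $\eta=1/2$, which gives $L/\mu=28$. Give the rule the data \eqref{eq:data} with $U=\sqrt\gamma$. These data are consistent with an objective on any word polytope, for example with the quadratic of Hessian $LI$.

On $P(C,C)$, Lemma~\ref{lem:words}(a) gives $\rho_i(w)^2\ge\gamma^2>\Gamma LG$, so the rule discards $i$ with probability at least $2/3$. On each $P(C\setminus\{b\},C)$, safety and Lemma~\ref{lem:quadratic} allow it to discard with probability at most $1/3$.

Suppose the rule makes at most $Q$ calls. For some $b\in C$, the vertex $\chi(b)$ is returned during the run on $P(C,C)$ with probability at most $Q/|C|$. For every choice of random bits for which it is not returned, the run on $P(C\setminus\{b\},C)$ is identical. Therefore $2/3\le1/3+Q/|C|$, that is, $Q\ge q^{j+1}/3$.
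\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
Let $m=k-1$. For the lower bound take $j=\lceil(1-\sqrt\alpha)m\rceil-1$. Then $0\le j<m$ and $m-j>\sqrt\alpha\,m$. So $\Gamma_j>1+\alpha m\ge\alpha k$, and Theorem~\ref{thm:oracle} applies.

For the upper bound take $j=\lceil(1-\sqrt\alpha)k+2/\sqrt\alpha\,\rceil-1$. Since $\alpha k\ge2$, we have $0\le m-j\le\sqrt\alpha\,(k-2/\alpha)$. As $k-2/\alpha\le m$, this gives $\Gamma_j+1\le2+\alpha(k-2/\alpha)=\alpha k$. Now apply Theorem~\ref{thm:hierarchy}.
\end{proof}

\subsection{Explicitly Given Polytopes}

A Label Cover instance is a biregular bipartite graph $(X,Y,E)$ with a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling assigns elements of $\Sigma$ to $X$ and of $\Sigma'$ to $Y$. It satisfies $e=(x,v)$ if $\pi_e$ sends the label of $x$ to that of $v$. For every $\delta>0$ there are fixed alphabets for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where none satisfies more than a $\delta$ fraction \citep{almss,raz,feige}.

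We may assume that $|X|=|Y|=n$ and that the graph is $D$-regular. To arrange this, replace each vertex by as many copies as its degree, and each edge by the complete bipartite graph between the copies, with the same map. The optimal fraction is unchanged: labelings lift to the copies, and conversely one can label each original vertex as a random one of its copies.

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Choose an integer $h\ge3$ and a rational $\eta\in(0,1/2]$ with
\begin{equation}\label{eq:choice}
(1-\epsilon)(1+3\eta^2)(1+\eta)^2<(1-2/h)^2 .
\end{equation}
Take a Label Cover instance as above with $\delta=h^{-3}$. By K\H onig's theorem, its edges split into perfect matchings $M_1,\dots,M_D$, which can be found in polynomial time.

\emph{The polytope.} Words have alphabet $\Sigma$ and positions $[h]\times X$. A word thus consists of $h$ labelings of $X$, its layers. Put $m=hn$, $k=m+1$ and $j=2n$, so that $\gamma\ge(1-2/h)^2k$.

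Each $\sigma\in[D]^h$ partitions the positions into $n$ blocks, one for each $v\in Y$. For each layer $l$, the block of $v$ contains the position $(l,x)$, where $e=(x,v)$ is the edge of $M_{\sigma_l}$ at $v$. In a word $b$, this position \emph{proposes} the label $\pi_e(b_{(l,x)})$. Call the block \emph{scattered} if its $h$ proposals are pairwise distinct.

Let $C_1$ be the set of all words. Let $C_0$ be the set of words for which some $\sigma$ leaves at most $n/h$ blocks unscattered. The polytope is $P(C_0,C_1)$, and its description is the instance with its matchings.

\emph{Linear minimization.} Over $C_1$, minimize in each position separately. Over $C_0$, enumerate the $D^h$ choices of $\sigma$. For each block, enumerate its $|\Sigma|^h$ assignments to find the cheapest one and the cheapest scattered one, with cost $+\infty$ if there is none. Use the unrestricted assignment in the $\lfloor n/h\rfloor$ blocks where it saves most. Finally compare with $0$ and $e_0$. Lexicographic tie-breaking is obtained by a perturbation of the costs with polynomially many bits. As $h$ is constant, this proves (a).

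\emph{Instances of value at most $\delta$.} Fix a word $b$ and layers $l\ne l'$, and draw $\sigma$ and $v$ uniformly and independently. Given $\sigma_{l'}$, the proposals of layer $l'$ form a labeling of $Y$. Layer $l$ is a labeling of $X$, and the edge of $M_{\sigma_l}$ at $v$ is uniform in $E$. The two layers make the same proposal at $v$ exactly when this edge is satisfied, which has probability at most $\delta$. The expected number of unscattered blocks is therefore at most $\binom h2\delta n\le n/h$. So $b\in C_0$, and hence $C_1\subseteq C_0$.

\emph{Satisfiable instances.} Let $b$ repeat the $X$-part of a satisfying labeling in all layers. For every $\sigma$, all proposals of $b$ within a block coincide. Take $c\in C_0$ with its witness $\sigma$. It agrees with $b$ in at most one position of each block that is scattered in $c$, and so in at most $n+h\cdot n/h=j$ positions overall. Thus $b$ is isolated.

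\emph{The reduction.} Give the rule the data \eqref{eq:data} with a rational $U\in[\sqrt\gamma,(1+\eta)\sqrt\gamma]$ of polynomial size. On instances of value at most $\delta$, Lemma~\ref{lem:words}(a) and \eqref{eq:choice} give
\[
(1-\epsilon)k\,LG\le(1-\epsilon)k(1+3\eta^2)(1+\eta)^2\gamma<\gamma^2\le\rho_i(w)^2 ,
\]
so a rule with loss $(1-\epsilon)k$ discards $i$. On satisfiable instances a safe rule keeps $i$, by Lemma~\ref{lem:quadratic}. This proves (b).
\end{proof}

\subsection{Methods with Many Gradients}

\begin{proof}[Proof of Theorem~\ref{thm:many}(a) and (b)]
For $y\in P$, smoothness, convexity and \eqref{eq:opt} give
\[
\norm{\nabla f(y)-w^\star}^2\le2L\big(f(y)-f(y^\star)-(y-y^\star)^\top w^\star\big)\le2L\big(f(y)-f(y^\star)\big).
\]
We spend $N=T-1$ evaluations on finding $y$, and the last one on $w=\nabla f(y)$. If $\norm{w-w^\star}\le r$, then $\rho_i(w)\ge\rho_i^\star-r$ by the triangle inequality.

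(a) Unlimited oracle calls determine $V$, and hence projections onto $P$ and the exact test. Accelerated projected gradient descent gives $f(y)-f(y^\star)\le2LR^2/(N+1)^2$ \citep{beck}. Apply \eqref{eq:exact} with $r=2LR/T$.

(b) Conditional gradient sliding, with $N$ and the distance bound $R$ given in advance, reaches $f(y)-f(y^\star)\le6LR^2/(N(N+1))$. It uses $N$ gradients and $O(N+N^2\operatorname{diam}(P)^2/R^2)$ oracle calls \citep{lan}. So $r=5LR/T$ is a valid radius. If $\rho_i^\star>3\sqrt k\,r$, then $\rho_i(w)>2\sqrt k\,r$, and Theorem~\ref{thm:anchor} with $\epsilon=1$ discards $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}(c)]
We hide the perturbation $u_b$ at the end of a chain that $T$ evaluations cannot traverse.

\emph{The polytopes.} Let $m=k-2$ and $j=\lfloor m/2\rfloor$, so that $\gamma\ge k/4$. Let $C$ be the Reed--Solomon code for a prime $q\in(k,2k]$. Then $|C|\ge k^{(k-1)/2}$. Put
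\[
n=T+1,\qquad N=2T+1,\qquad S=\conv\{0,e_1,\dots,e_N\}\subset\R^N .
\]
Since $R=1/(2N)$, the simplex $S$ contains the ball of radius $R$ around $v^{(0)}=(R,\dots,R)$. We use the $k$-sparse polytopes $P(C_0,C)\times S$, in dimension $d=mq+2+N$. Points are written $(z,v)$, and the start is $(0,v^{(0)})$.

\emph{The objectives.} For $b\in C$, let $\hat u_b=-u_b/\sqrt\gamma$, a nonnegative unit vector. Define
\[
\xi_0=\frac R{2\sqrt n},\quad
\theta=\frac R{8n\sqrt k},\quad
\sigma=\theta\,\hat u_b^\top a_b,\quad
\omega=\frac{\xi_0-\sqrt n\,\sigma}{3n},\quad
s=2\sqrt n\,\omega,\quad
\tau=\frac{Ls}{10\sqrt\gamma}.
\]
None of these depends on $b$, because $\hat u_b^\top a_b=(\lambda m+1)/\sqrt\gamma$. From $0<\sigma\le\norm{\theta a_b}\le R/(8n)$ we get $\xi_0/(4n)\le\omega\le\xi_0/(3n)$ and $s\ge R/(4n)$.

For orthonormal $o_1,\dots,o_n\in\R^N$, to be chosen below, write $\xi_l=o_l^\top(v-v^{(0)})$ for $1\le l\le n$. For a closed convex set $K$ let
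\[
f_K(z,v)=\tau\,\bar w^\top z+\frac L{10}\Big[\sum_{l=1}^n(\xi_{l-1}-\xi_l)^2+\dist^2\big((z,\xi_n/\sqrt n),K\big)\Big].
\]
The sum is $8$-smooth and the squared distance is $2$-smooth, and both are convex. So $f_K$ is convex and $L$-smooth. We use the cones
\[
K_0=\{(z,\zeta):z\ge0\},\qquad K_b=\{(z,\zeta):z\ge0,\ \zeta\le\hat u_b^\top z\}.
\]
Instance $I_0$ has $C_0=C$ and $K=K_0$. For $b\in C$, instance $I_b$ has $C_0=C\setminus\{b\}$ and $K=K_b$. In the next two steps we specify $v=v^{(0)}+\sum_{l\ge1}\xi_lo_l$ by giving the $\xi_l$.

\emph{Instance $I_0$ has a large margin.} The objective is nonnegative on the polytope. It vanishes at $z=0$, $\xi_1=\dots=\xi_n=\xi_0$, a feasible point at distance $R/2$ from the start. The gradient there is $(\tau\bar w,0)$. The comparison in Lemma~\ref{lem:words}(a) also applies to the product with $S$, so
\[
\rho_i^\star\ge\tau\gamma=\frac{Ls\sqrt\gamma}{10}\ge\frac{\sqrt k\,LR}{80n}.
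\]

\emph{In instance $I_b$, coordinate $i$ is active.} Consider $z=\theta a_b$ and $\xi_l=\xi_0-l\omega\in[0,\xi_0]$. This point is feasible and lies within $R/2+R/8$ of the start. We have $\xi_n/\sqrt n=\sigma+s$, so $(z,\xi_n/\sqrt n)$ violates the constraint $\zeta\le\hat u_b^\top z$ by $s$. Its projection onto this half-space is $(z+\frac s2\hat u_b,\ \sigma+\frac s2)$. That point lies in $K_b$, so it is also the projection onto $K_b$. The squared distance therefore has gradient $s(-\hat u_b,1)$.

The derivatives of the bracket in $\xi_1,\dots,\xi_{n-1}$ vanish because consecutive differences are equal. Its derivative in $\xi_n$ is $-2\omega+s/\sqrt n=0$. Hence the gradient of $f_{K_b}$ at this point is
\[
\big(\tau\bar w-\tfrac{Ls}{10}\hat u_b,\ 0\big)=\big(\tau(\bar w+u_b),\ 0\big).
\]
By Lemma~\ref{lem:words}(b) and \eqref{eq:opt}, the point is a minimizer. Its $i$-th coordinate is $\theta>0$.

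\emph{The instances cannot be told apart.} The projection of $(z,0)$ onto $K_0$ is $(z_+,0)$, where $z_+$ is the positive part. This point lies in $K_b\subseteq K_0$, so it is also the projection onto $K_b$. Consequently all our objectives have the same value and gradient wherever $\xi_n=0$.

Run the method with the polytope of $I_0$. When it makes its $l$-th evaluation, at $(z^{(l)},v^{(l)})$, choose a unit vector $o_l$ orthogonal to $o_1,\dots,o_{l-1}$ and to $v^{(1)}-v^{(0)},\dots,v^{(l)}-v^{(0)}$. Return the value and gradient of $f_{K_0}$ computed with $\xi_l=\dots=\xi_n=0$. These involve only $o_1,\dots,o_l$. When the method stops, complete the orthonormal system with vectors orthogonal to all $v^{(l)}-v^{(0)}$. Each choice is subject to at most $2T<N$ linear conditions, so it is possible. All answers are then correct for $f_{K_0}$. Since $\xi_n=0$ at every evaluated point, they are also correct for every $f_{K_b}$.

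The method makes fewer than $|C|$ oracle calls, so for some $b\in C$ no answer has first component $\chi(b)$. Its runs on $I_0$ and $I_b$ are then identical. By safety it keeps $i$ on $I_b$, and therefore also on $I_0$.
\end{proof}

\end{document}
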